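# Sharp Limits of Restricted Strong Convexity and Smoothness for Rank-One Measurements

Claude

*Autonomous unpublished manuscript*

**Abstract.** The guarantee of Nguyen, Chin and Tran for gradient matching pursuit (GradMP) applies to any loss that is restricted strongly convex and smooth with nearly equal constants, whether or not it is quadratic or convex. We determine how much this freedom is worth for $n\times n$ matrices observed through Gaussian rank-one measurements, where least squares needs order $n^2$ of them. Fix a rank $k\ge2$ and a bound $\kappa>1$ on the ratio of the two constants. With high probability, the number of measurements at which some differentiable function of the measurements meets these conditions is of order $n^{3/2}$. It is of order $n^{5/3}$ if the loss must be twice differentiable, and of order $n^2$ if the loss must also be convex. The exponent $5/3$ is attained by an explicit indefinite quadratic loss. The exponent $3/2$ is attained by a convex loss with Lipschitz gradient, which we do not claim is efficiently computable. We also give a lower bound for tensors.

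## 1 Introduction

Much of the theory of low-rank recovery concerns the program
$$\min_X L(X)\quad\text{subject to}\quad \operatorname{rank}(X)\le k,$$
where $L$ satisfies restricted strong convexity and restricted strong smoothness. Nguyen, Chin and Tran [1] prove that GradMP converges linearly when the two constants are close. Their theorem allows non-quadratic and non-convex losses. Their matrix and tensor applications, however, use least squares, for which the conditions become the restricted isometry property (RIP). How much further does the theorem reach if the loss is chosen as well as possible?

We answer this for a standard model in which the RIP fails. The measurements are
$$\mathcal A(X)_r=a_r^\top Xb_r,\qquad r=1,\dots,m, \tag{1}$$
with independent standard Gaussian vectors $a_r,b_r\in\mathbb R^n$. Nuclear norm minimization recovers all matrices of rank $k$ from $O(kn)$ such measurements, whereas the RIP needs order $n^2$ [2].

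A *loss* is any differentiable function $L=f\circ\mathcal A$. The function $f$ may depend arbitrarily on the observations and on the vectors $a_r,b_r$. For fixed $k\ge2$ and a fixed bound $\kappa>1$ on the ratio of the constants, we find three thresholds.

| Class of losses | Measurements, necessary and sufficient | Attained by |
|---|---|---|
| Convex and twice differentiable | $\Theta(n^2)$ | inverting $\mathcal A$ |
| Twice differentiable | $\Theta(n^{5/3})$ | an indefinite quadratic form |
| Differentiable | $\Theta(n^{3/2})$ | a convex loss with Lipschitz gradient |

Thus both freedoms allowed in [1] give polynomial savings, but no loss brings its hypotheses near the order $n$ at which recovery is possible.

**Some examples.**

1) Least squares, with any row weights or linear preconditioner, belongs to the first class.

2) Smooth M-estimation and generalized linear losses $\sum_rf_r(\mathcal A(X)_r)$ belong to the second class.

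3) A ridge term $\|X\|^2$ is not a function of $\mathcal A(X)$ when $m<n^2$, and is excluded. Some such restriction is needed, since otherwise one could first recover $X^\star$ and then use $\|X-X^\star\|^2$.

**Connections to previous work.** Restricted strong convexity and smoothness underlie many analyses besides [1], for example [3–6]. The closest lower bound is that of Cai and Zhang [2, Lemma 2.1], which treats unweighted least squares. Cahill, Chen and Wang [7] show, for sparse vectors, that linear preconditioning cannot always turn the null space property into the RIP. For rank-one measurements, the literature has avoided the RIP through nonsmooth losses [8, 9], truncated gradients [10], or weaker landscape conditions [11]. We know of no earlier lower bound for (1) that covers all losses, and of no earlier loss meeting the conditions of [1] for (1) with $m=o(n^2)$.

Several tools are borrowed. Linearizing a Lipschitz map by differentiation is standard in nonlinear functional analysis [12]. The loss of Section 3 is a second-order bias correction, in the spirit of [13, 14]. Soft truncation goes back at least to Catoni [15], and the final convex extension is that of [16, 17].

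**Roadmap.** Section 2 proves the lower bounds. Sections 3 and 4 construct the matching losses. Section 5 gives consequences for GradMP and for tensors, and Section 6 concludes. The probabilistic lemmas are proved in the Appendix.

**Notation.** We write $\|\cdot\|$ for the Euclidean, Frobenius or Hilbert–Schmidt norm, $\|\cdot\|_{\rm op}$ for the operator norm and $\|\cdot\|_*$ for the nuclear norm. Singular values are $\sigma_1\ge\sigma_2\ge\cdots$, and $P_S$ is the orthogonal projection onto $S$. The atoms are the unit rank-one matrices, and $\Omega_k$ is the set of linear combinations of at most $k$ atoms. Let $V$ be the range of $\mathcal A^*$. Every loss is constant along $\ker\mathcal A$, so its gradient lies in $V$. "With high probability" means with probability tending to one as $n\to\infty$.

## 2 Lower bounds for arbitrary losses

### 2.1 Conditions on the loss

**Definition 1** ([1]). A loss satisfies the $\mathcal D$-RSC and $\mathcal D$-RSS of order $k$, with constants $0<\rho_k^-\le\rho_k^+$, if for all $X,X'\in\Omega_k$,
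$$\rho_k^-\|X'-X\|^2\le L(X')-L(X)-\langle\nabla L(X),X'-X\rangle\le\rho_k^+\|X'-X\|^2. \tag{2}$$
We let $\kappa_k(L)$ be the least possible ratio $\rho_k^+/\rho_k^-$, or $\infty$ if no such constants exist.

### 2.2 The main bound

**Theorem 1.** *There is an absolute constant $c_0>0$ such that, if $m\le c_0n^2$, the following holds with high probability, simultaneously for all $2\le k\le n$ and all losses $L$.*

*(i) $\kappa_k(L)\ge\dfrac{(k-1)n^3}{4m^2}$.*

*(ii) If $L$ is twice differentiable at $0$, then $\kappa_k(L)\ge\dfrac15\Big(\dfrac{(k-1)n^5}{m^3}\Big)^{1/2}$.*

*(iii) If $L$ is also convex, then $\kappa_k(L)\ge\dfrac{n^2}{2m}$.*

Two remarks follow.

1) The origin plays no special role. If $L$ is twice differentiable at one matrix $X_0$ of rank $j\le k-2$, apply (ii) and (iii) to $L(X_0+\cdot)$ at order $k-j$.

2) Some algorithms tolerate a large condition number by working at a larger rank $k'$ [4, 5]. This does not avoid (i). In the range of the theorem, any requirement $k'\ge k\,\kappa_{k'}(L)$ with $k'\ge2$ forces $m^2\ge kn^3/8$.

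Rescaling the measurements does not change the class of losses. Let $\hat{\mathcal A}$ be the map with each measurement normalized to unit norm, and let $\Gamma=\hat{\mathcal A}\hat{\mathcal A}^*$. The proof uses two lemmas. The first is deterministic and holds for any set of unit atoms that spans a Euclidean space.

**Lemma 1.** *Suppose that each row of $\hat{\mathcal A}$ is an atom, and that $\Gamma$ has $\nu$ eigenvalues below $1/2$. Every loss with $\kappa=\kappa_k(L)<\infty$ and every linear subspace $S\subset\Omega_{k-1}$ satisfy*
$$\dim S\le\nu+2\sqrt{\kappa m}\,\|\hat{\mathcal A}P_S\|.$$

**Lemma 2.** *(a) For some absolute $c_0>0$, with high probability, the Gram matrix of $\{a_rb_r^\top:r\le c_0n^2\}$ has spectrum in $[0.9n^2,1.1n^2]$ and off-diagonal entries at most $Cn\log n$ in absolute value.*

*(b) The Gram matrix $\Gamma$ of $m$ independent normalized tensor products of $d$ independent standard Gaussian vectors in $\mathbb R^n$ satisfies $\|\Gamma-I\|^2\le2m^2/n^d$ with probability at least $1-2\cdot3^d/m^2$.*

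*Proof of Theorem 1.* Let $S$ be the space of matrices supported on a given set of $k-1$ columns. Then $S\subset\Omega_{k-1}$ and $\dim S=(k-1)n$. If $m<(k-1)n$, then $S$ meets $\ker\mathcal A$ nontrivially and $\kappa_k(L)=\infty$. So assume $m\ge(k-1)n$. By Lemma 2, we may assume that the spectrum of $\Gamma$ lies in $[1/2,2]$ and that $\|\Gamma-I\|\le\sqrt2\,m/n$.

By averaging, the columns can be chosen so that $\|\hat{\mathcal A}P_S\|^2\le m(k-1)/n$. Lemma 1 with $\nu=0$ gives $(k-1)n\le2m\sqrt{\kappa(k-1)/n}$, which is (i).

For (ii), let $H$ be the Hessian at $0$, and scale $L$ so that $2\rho_k^+=1$. Then $H$ is symmetric, its range lies in $V$, and
$$1/\kappa\le\langle W,HW\rangle\le1\qquad\text{for unit }W\in\Omega_k.$$
In particular, $\operatorname{tr}H\ge n^2/\kappa$.

If $W$ is an atom and $W'\in\Omega_{k-1}$ is a unit matrix, their span lies in $\Omega_k$, so $|\langle W',HW\rangle|\le1$. Hence the $k-1$ largest squared singular values of $HW$ sum to at most one, and $\|HW\|^2\le n/(k-1)$.

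Put $K=\hat{\mathcal A}H\hat{\mathcal A}^*$. The rows of $\hat{\mathcal A}$ are atoms, so $\operatorname{tr}K\le m$ and $\|K\|^2\le2mn/(k-1)$. Since $P_V=\hat{\mathcal A}^*\Gamma^{-1}\hat{\mathcal A}$,
$$\frac{n^2}{\kappa}\le\operatorname{tr}H=\operatorname{tr}(\Gamma^{-1}K)\le m+\|\Gamma^{-1}-I\|\,\|K\|\le m+\frac{4m^{3/2}}{\sqrt{(k-1)n}}\le\frac{5m^{3/2}}{\sqrt{(k-1)n}}.$$
This is (ii). If $L$ is convex, then $K\succeq0$, so $\operatorname{tr}(\Gamma^{-1}K)\le2m$. This gives (iii). ∎

*Proof of Lemma 1.* For each atom $W$, the restriction of $L$ to $S+\mathbb RW\subset\Omega_k$ is convex and satisfies (2). Co-coercivity of its gradient [18, Theorem 2.1.5] gives, for $X,X'\in S$,
$$\langle\nabla L(X')-\nabla L(X),W\rangle^2\le2\rho_k^+\langle\nabla L(X')-\nabla L(X),X'-X\rangle.$$
The right side is at most $(2\rho_k^+)^2\|X'-X\|^2$, and the atoms span the space. So the full gradient is a Lipschitz map from $S$ to $V$.

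By Rademacher's theorem, this map has a derivative $H:S\to V$ at some point. For every $U\in S$ and every atom $W$,
$$\langle HU,W\rangle^2\le2\rho_k^+\langle HU,U\rangle,\qquad\langle HU,U\rangle\ge2\rho_k^-\|U\|^2.$$
The second inequality shows that $H_S=P_SH$ is invertible on $S$ and that $\langle HU,U\rangle\le\|H_SU\|^2/(2\rho_k^-)$. Therefore $\mathcal T=HH_S^{-1}:S\to V$ satisfies $P_S\mathcal T=I$ and $\|\mathcal T^*W\|^2\le\kappa$ for every atom $W$. Summing over the rows gives $\|\hat{\mathcal A}\mathcal T\|^2\le\kappa m$.

Let $\Gamma^\dagger$ invert $\Gamma$ on the eigenspaces with eigenvalue at least $1/2$, and vanish on the others. Let $S'$ consist of those $U\in S$ for which $\hat{\mathcal A}U$ is orthogonal to these other eigenspaces. Then $\dim S'\ge\dim S-\nu$, and $P_VU=\hat{\mathcal A}^*\Gamma^\dagger\hat{\mathcal A}U$ on $S'$. For an orthonormal basis $(U_i)$ of $S'$,
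$$\dim S'=\sum_i\langle\mathcal TU_i,P_VU_i\rangle=\sum_i\langle\hat{\mathcal A}\mathcal TU_i,\Gamma^\dagger\hat{\mathcal A}U_i\rangle\le2\sqrt{\kappa m}\,\|\hat{\mathcal A}P_S\|.\qquad∎$$

## 3 An indefinite quadratic loss

Take two disjoint batches $\mathcal A_1,\mathcal A_2$ of $\ell$ measurements each, and put $\mathcal M_i=\mathcal A_i^*\mathcal A_i/\ell$. Define
$$L(X)=\frac{\|\mathcal A_1X\|^2+\|\mathcal A_2X\|^2}{\ell}-\frac{\langle\mathcal A_1^*\mathcal A_1X,\mathcal A_2^*\mathcal A_2X\rangle}{\ell^2}. \tag{3}$$
This is a quadratic form in the measurements. Its deviation from $\|X\|^2$ is a product of two errors:
$$\|X\|^2-L(X)=\langle(\mathcal M_1-I)X,(\mathcal M_2-I)X\rangle. \tag{4}$$

**Theorem 2.** *Fix $\delta\in(0,1)$. Let $k\le n^{1/5}$ and $\ell=\lceil C\delta^{-2/3}k^{1/3}n^{5/3}\rceil$, where $C$ is a large absolute constant. With high probability, the loss (3) satisfies (2) with $\rho_k^\pm=1\pm\delta$.*

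In this range, the theorem matches Theorem 1(ii) in both $n$ and $k$. The proof uses the following concentration bound, in which the heavy rows are kept separate.

**Lemma 3.** *Let $\mathcal B$ consist of $\ell$ measurements of the form (1). Let $t\ge1$, and suppose that $u=\sqrt{\ell/t}\ge8\log(3\ell)$. Fix matrices $X,Z$ with $\|X\|=1$. With probability at least $1-3e^{-t}$, there is a vector $c$, obtained by setting some entries of $\mathcal BX$ to zero, such that*
$$\|c\|_0\le Ct/u,\qquad\|c\|_1\le Ct,\qquad\Big|\frac{\langle\mathcal BZ,\mathcal BX\rangle}{\ell}-\langle Z,X\rangle-\frac{\langle Z,\mathcal B^*c\rangle}{\ell}\Big|\le\frac{C\|Z\|}{u}.$$

*Proof of Theorem 2.* Let $E$ be the symmetric operator whose quadratic form is (4). Let $\beta$ be the maximum of $|\langle X,EX\rangle|$ over unit $X\in\Omega_{2k}$. It suffices to prove $\beta\le\delta$.

By polarization, $|\langle U,EU'\rangle|\le\beta\|U\|\|U'\|$ on $\Omega_k$. Splitting into four orthogonal pieces gives the same bound with $4\beta$ on $\Omega_{4k}$. Hence $\beta$ is at most twice the maximum over a $1/16$-net $\mathcal N$ of the unit matrices in $\Omega_{2k}$. By [19, Lemma 3.1], we can take $|\mathcal N|\le e^{t/4}$ with $t=C'nk$.

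We have $u=\sqrt{\ell/t}\ge n^{1/4}$ for large $n$. By Lemma 2(a), we may assume $\|\mathcal A_i\|_{\rm op}^2\le2n^2$.

First condition on $\mathcal A_1$. For each $X\in\mathcal N$, apply Lemma 3 to $\mathcal A_2$ with $Z=(\mathcal M_1-I)X$, whose norm is at most $3n^2/\ell$. Round the entries of the resulting vector $c$ toward zero to multiples of $\ell^{-2}$, and call the result $\bar c$. With high probability, for all $X\in\mathcal N$,
$$|\langle X,EX\rangle|\le\frac{Cn^2}{\ell u}+\frac{Cn^3}{\ell^3}+\frac1\ell\big|\langle\mathcal A_2^*\bar c,(\mathcal M_1-I)X\rangle\big|.$$
Also $\|\mathcal A_2^*\bar c\|\le2n^2$. The sparsity and $\ell_1$ bounds place $\bar c$ in a fixed set of cardinality $\exp(Ct\log n/u)\le e^{t/4}$.

Now condition on $\mathcal A_2$. Apply Lemma 3 to $\mathcal A_1$ with $Z=\mathcal A_2^*\bar c$, for every $\bar c$ in that set and every $X\in\mathcal N$. This produces vectors $c'$ with
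$$\big|\langle\mathcal A_2^*\bar c,(\mathcal M_1-I)X\rangle\big|\le\frac{Cn^2}{u}+\frac{|\langle\mathcal A_2^*\bar c,\mathcal A_1^*c'\rangle|}{\ell}\le\frac{Cn^2}{u}+\frac{Ct^2n\log n}{\ell}$$
for the $\bar c$ belonging to $X$. The last step uses the two $\ell_1$ bounds and Lemma 2(a). Altogether,
$$\beta\le\frac{C\sqrt k\,n^{5/2}}{\ell^{3/2}}+\frac{Cn^3}{\ell^3}+\frac{Ck^2n^3\log n}{\ell^2}.$$
The first term is at most $\delta/2$ by the choice of $\ell$. The second tends to zero, and the third is $O(k^{4/3}n^{-1/3}\log n)=o(1)$. ∎

## 4 A convex loss with $n^{3/2}$ measurements

**Theorem 3.** *For every $k\ge1$ and $\delta\in(0,1)$, there is a constant $C(k,\delta)$ with the following property. If $m\ge C(k,\delta)n^{3/2}$, then with high probability there is a convex loss $L$, with Lipschitz gradient and $\nabla L(0)=0$, that satisfies (2) with $\rho_k^\pm=1\pm\delta$.*

By Theorem 1(ii), when $m=O(n^{3/2})$ and $n$ is large, such a loss cannot be twice differentiable at any matrix of rank at most $k-2$. We construct it by estimating the singular values of $X$ one scale at a time.

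### 4.1 A truncated inner product

For $R\ge1$, let $\psi(x)=\sqrt n\sin(x/\sqrt n)$ and $\varphi(v)=v/\sqrt{1+\|v\|^2/R^2}$. For $n\times n$ matrices $\Delta,U_1,U_2$, put
$$B(\Delta,U_1,U_2)=\frac1m\sum_{r=1}^m\psi(a_r^\top\Delta b_r)\,\big\langle\varphi(U_1^\top a_r),\varphi(U_2^\top b_r)\big\rangle.$$
This depends on $\Delta$ only through $\mathcal A(\Delta)$. The truncation level $\sqrt n$ is the source of the exponent $3/2$. At level $\theta$, one row can contribute $n^2/\theta$ or $n\theta$ to the second derivative of the sum.

**Lemma 4.** *For all $\varrho\ge1$ and $\varepsilon>0$, there are $R$ and $C_1$ such that the following holds with high probability for $m=\lceil C_1n^{3/2}\rceil$. Let $\lambda\mapsto(\Delta,U_1,U_2)$ be any smooth curve of triples of matrices of rank at most $\varrho$, whose values and first two derivatives at $\lambda=0$ have norm at most $\varrho$. Then, at $\lambda=0$,*
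$$\big|\partial_\lambda^i\big(B(\Delta,U_1,U_2)-\langle\Delta,U_1U_2^\top\rangle\big)\big|\le\varepsilon,\qquad i=0,1,2.$$

We discard any further measurements and work on this event. The rest of the section is deterministic.

### 4.2 Estimating spectral functions

Put $s=2k+2$. A function $F$ on a relatively open set $O\subset\Omega_s$ is *admissible* if, near each point of $O$, it agrees with $f\circ\mathcal A$ for some $C^\infty$ function $f$ on an open subset of $\mathbb R^m$. Admissibility is preserved by sums, products and composition with smooth functions. Define
$$[F]=\sup\big\{|\partial_\lambda^iF(X+\lambda W)|_{\lambda=0}\ :\ i\le2,\ X\in O,\ \|W\|\le1,\ X+\mathbb RW\subset\Omega_s\big\}.$$

A *test function* is an even $C^\infty$ function $g$ that vanishes near $0$ and has a compactly supported derivative. Write $\Phi_g(X)=\sum_ig(\sigma_i(X))$.

We use a standard fact of matrix calculus. For $h\in C_c^\infty(\mathbb R)$, the map $S\mapsto h(S)$ on symmetric matrices has derivatives of each positive order bounded in Frobenius norm, independently of the dimension. This follows from $h(S)=\int\hat h(\xi)e^{i\xi S}d\xi$ and Duhamel's formula.

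Let $\tilde Y=\begin{pmatrix}0&Y\\Y^\top&0\end{pmatrix}$. The gradient of $\Phi_g$ at $Y$ is an off-diagonal block of $g'(\tilde Y)$. Thus $\Phi_g$ and its derivatives have dimension-free bounds on the set where $g$ vanishes on $[0,\sigma_{s+1}(Y)]$.

Below, constants may depend on $s$ and on the chosen thresholds and test functions, but not on $n$ or $\varepsilon$. In the next two lemmas, $\varrho$ is sufficiently large and $\varepsilon$ is sufficiently small in terms of these data. Only finitely many such data occur, so $\varrho$ can be fixed before $\varepsilon$.

**Lemma 5.** *Let $1\le j\le s$, and let the test function $g$ vanish on $[0,\beta]$. On $\{X\in\Omega_s:\sigma_j>6\beta,\ \sigma_{j+1}<\beta\}$, there is an admissible $F$ with $[F-\Phi_g]\le C\varepsilon$.*

**Lemma 6.** *For every test function $g$, there is an admissible $F_g$ on all of $\Omega_s$ with $[F_g-\Phi_g]\le C\varepsilon$.*

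Fix a smooth $\chi:\mathbb R\to[0,1]$ that equals $0$ on $(-\infty,1/3]$ and $1$ on $[2/3,\infty)$.

*Proof of Theorem 3.* **Integration over scales.** Choose a test function $g\ge0$ supported in $1\le|x|\le2$, with $\int_0^\infty\tau g(1/\tau)\,d\tau=1$. Then
$$\int_0^\infty\tau\,\Phi_g(X/\tau)\,d\tau=\|X\|^2.$$
Choose a test function $h\ge0$ that equals $1$ on $1\le|x|\le2$ and is supported in $1/2\le|x|\le4$. Set $F=\chi(F_h)F_g$. Since $\chi(\Phi_h)\Phi_g=\Phi_g$, Lemma 6 gives $[F-\Phi_g]\le C\varepsilon$.

Both $F$ and $\Phi_g$ vanish near $X/\tau$ unless $\tau$ belongs to
$$\mathcal E(X)=\bigcup_{\sigma_i(X)>0}[\sigma_i(X)/4,\ 2\sigma_i(X)],\qquad\text{and}\qquad\int_{\mathcal E(X)}\frac{d\tau}{\tau}\le s\log8.$$

For $X\in\Omega_{s-1}$, let $G_F(X)=\mathcal A^*\nabla f(\mathcal AX)\in V$, where $f$ represents $F$ near $X$. This does not depend on $f$, because its entries are derivatives of $F$ along the lines $X+\mathbb Re_ie_j^\top\subset\Omega_s$. It is continuous in $X$. On $\Omega_{k+1}$, define
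$$L_0(X)=\int_0^\infty\tau F(X/\tau)\,d\tau,\qquad G(X)=\int_0^\infty G_F(X/\tau)\,d\tau\in V.$$
Note that $G(0)=0$.

For $X,X'\in\Omega_{k+1}$ and $W=X'-X$, the line $X+\mathbb RW$ lies in $\Omega_s$. Moreover,
$$\big|\partial_\lambda^2\,\tau(F-\Phi_g)\big((X+\lambda W)/\tau\big)\big|\le\frac{C\varepsilon\|W\|^2}{\tau}\,\mathbf 1\{\tau\in\mathcal E(X+\lambda W)\}.$$
Apply Taylor's formula in $\lambda$ and integrate in $\tau$. For small $\varepsilon$, we obtain
$$\big|L_0(X')-L_0(X)-\langle G(X),W\rangle-\|W\|^2\big|\le C\varepsilon\|W\|^2\le\delta\|W\|^2. \tag{5}$$

**Convex extension.** Let $X,X'\in\Omega_k$, and let $W$ be an atom. Applying (5) twice gives
$$L_0(X)+\langle G(X),X'+\lambda W-X\rangle\le L_0(X'+\lambda W)\le L_0(X')+\lambda\langle G(X'),W\rangle+2\lambda^2.$$
Optimize over $\lambda$ and $W$, and use $\|\cdot\|^2\le n\|\cdot\|_{\rm op}^2$. This yields
$$L_0(X')-L_0(X)-\langle G(X),X'-X\rangle\ge\frac{\|G(X)-G(X')\|^2}{8n}. \tag{6}$$
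Define
$$L_1(Y)=\sup_{X\in\Omega_k}\Big\{L_0(X)+\langle G(X),Y-X\rangle+\frac{\|G(X)\|^2}{8n}\Big\},\qquad L(Y)=\min_{Y'}\big\{L_1(Y')+2n\|Y-Y'\|^2\big\}.$$

By (6), at $Y_X=X-G(X)/(4n)$ the supremum is attained by $X$ and equals $L_0(X)-\|G(X)\|^2/(8n)$. Hence $G(X)\in\partial L_1(Y_X)$, so $Y_X$ is the minimizer in the definition of $L(X)$. It follows that $L=L_0$ and $\nabla L=G$ on $\Omega_k$.

As the Moreau envelope of a proper closed convex function, $L$ is convex with Lipschitz gradient. It is constant along $\ker\mathcal A$, because every $G(X)$ lies in $V$. So $L$ is a loss, and (5) gives (2). ∎

*Proof of Lemma 5.* We express $\Phi_g(X)$ as a nondegenerate critical value, and then replace inner products by $B$.

For any $Y$ with $\sigma_j(Y)>5\beta$ and $\sigma_{j+1}(Y)<2\beta$, let $P,Q$ project onto its leading $j$ left and right singular vectors. Put
$$\pi Y=PY,\qquad\mathcal P_YZ=PZ+(I-P)ZQ.$$
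Take an even $h\in C_c^\infty$ that equals $1$ on $[0,2\beta]$ and vanishes beyond $5\beta$. The matrices $P,Q,\pi Y$ are blocks of $I-h(\tilde Y)$ and $\tilde Y-\tilde Yh(\tilde Y)$. So their derivatives of positive order are bounded, even though $\sigma_1(Y)$ is not.

For $z=(Y,Z)$, define
$$J_0(X,z)=\Phi_g(Y)+\langle Z,\pi Y-Y\rangle+\langle X-\pi Y,\mathcal P_YZ\rangle=\Phi_g(Y)+\langle Z,\Lambda(X,Y)\rangle,$$
where $\Lambda(X,Y)=X-(I-P)X(I-Q)-Y$.

At $Y=\pi X$, we have $\Lambda=0$. Put $N=X-\pi X$, and let $Y^+$ be the pseudoinverse. First-order perturbation of $P$ and $Q$ gives
$$\partial_Y\Lambda[W]=-W+(Y^+)^\top W^\top N+NW^\top(Y^+)^\top.$$
Since $\|Y^+\|_{\rm op}\|N\|_{\rm op}<1/6$, this operator is within $1/3$ of $-I$.

Therefore $J_0(X,\cdot)$ has the critical point $z_0(X)=(\pi X,Z_0)$, where $Z_0$ solves $(\partial_Y\Lambda)^*Z_0=-\nabla\Phi_g(\pi X)$ and is bounded. The critical value is $\Phi_g(\pi X)=\Phi_g(X)$. The Hessian there has the form
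$$\mathbf H=\begin{pmatrix}*&(\partial_Y\Lambda)^*\\\partial_Y\Lambda&0\end{pmatrix}$$
with bounded blocks, so its inverse is bounded. On a ball of small fixed radius $c$ about $z_0(X)$, the matrices $X-\pi Y$, $\pi Y-Y$ and $Z$ are bounded. Hence so are the derivatives of $J_0$ up to order three.

Now define
$$J(X,z)=\Phi_g(Y)+\langle Z,\pi Y-Y\rangle+B(X-\pi Y,P,Z^\top P)+B\big(X-\pi Y,(I-P)ZQ,Q\big).$$
This depends on $X$ only through $\mathcal A(X)$. Replacing $B(\Delta,U_1,U_2)$ by $\langle\Delta,U_1U_2^\top\rangle$ would give $J_0$.

Let $X+\mathbb RW\subset\Omega_s$ with $\|W\|\le1$. Along any unit-speed line in the variables $(\lambda,z)$, the arguments of $B$ at $(X+\lambda W,z)$ have rank at most $2s$. Their values and first two derivatives are bounded at $\lambda=0$, for $z$ in the ball. By Lemma 4 and polarization, the value, gradient and Hessian of $J-J_0$ in $(\lambda,z)$ are $O(\varepsilon)$ there.

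The map $z\mapsto z-\mathbf H^{-1}\nabla_zJ(X,z)$ has Lipschitz constant $O(c+\varepsilon)$ on the ball, and moves its center by $O(\varepsilon)$. So $J(X,\cdot)$ has a unique critical point $z_*(X)$ in the ball. It is nondegenerate, and $\|z_*-z_0\|\le C\varepsilon$.

Set $F(X)=J(X,z_*(X))$. The implicit function theorem continues this critical point as a smooth function of $\mathcal A(X)$. By uniqueness and the continuity of $z_0$, the continuation agrees with $z_*$ at nearby points of $\Omega_s$. Thus $F$ is admissible. Along the line $X+\lambda W$,
$$F'=J_\lambda,\qquad F''=J_{\lambda\lambda}-\langle J_{z\lambda},J_{zz}^{-1}J_{z\lambda}\rangle,$$
evaluated at $z_*$. The same formulas, with $J_0$ at $z_0$, give the derivatives of $\Phi_g$. Each ingredient differs by $O(\varepsilon)$, which proves the lemma. ∎

*Proof of Lemma 6.* Put $\sigma_0=\infty$. We prove the following by downward induction on $j=s,\dots,0$: for every $t>0$ and every test function $g$, the required approximation exists on $O=\{X\in\Omega_s:\sigma_j>t\}$. The case $j=0$ is the lemma.

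Choose $\beta\le t/6$ such that $g$ vanishes on $[0,\beta]$. Lemma 5 gives an approximation $F_0$ on $O\cap\{\sigma_{j+1}<\beta\}$. For $j=0$, take $F_0=0$. If $j=s$, this set is all of $O$ and we are done.

Otherwise, take a test function $h\ge0$ that equals $0$ on $[0,\beta/2]$ and $1$ on $[3\beta/4,\infty)$. By induction, there are approximations $F_g,F_h$ on $\{\sigma_{j+1}>\beta/4\}$. Put $\eta=\chi(F_h-j)$ on the part of $O$ where this is defined.

Where $\sigma_{j+1}<\beta/2$, we have $\Phi_h=j$, so $\eta=0$. Thus $\eta$ extends by zero to an admissible function on $O$, with $[\eta]\le C$. Where $\sigma_{j+1}\ge3\beta/4$, we have $\Phi_h\ge j+1$, so $\eta=1$.

Hence $F=\eta F_g+(1-\eta)F_0$ is well defined and admissible on $O$. Finally,
$$F-\Phi_g=\eta(F_g-\Phi_g)+(1-\eta)(F_0-\Phi_g),$$
so $[F-\Phi_g]\le C\varepsilon$. ∎

## 5 Some consequences

### 5.1 Low-rank matrix recovery

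One iteration of GradMP selects the $2k$ atoms whose span captures the most gradient energy. It minimizes the loss over the span of these and the current $k$ atoms, and then truncates the result to rank $k$. By [1, Theorem 1], if $X^\star\in\Omega_k$ and $\nabla L(X^\star)=0$, each iteration multiplies the error by at most
$$\gamma=2\sqrt{\rho_{4k}^+(\rho_{2k}^+-\rho_{2k}^-)}\big/\rho_{4k}^-.$$

**Corollary 1.** *Fix $k\ge1$. Each of the following holds with high probability.*

*(a) If $m\le\sqrt{(2k-1)/5}\;n^{3/2}$, no loss has $\gamma<1$.*

*(b) If $m\ge C(k)n^{3/2}$, there is a function $f$ such that, for every $X^\star\in\Omega_k$ and $y=\mathcal A(X^\star)$, GradMP with the loss $f(\mathcal A(X)-y)$ at least halves its error at each iteration. If $m\ge Ck^{1/3}n^{5/3}$, the explicit quadratic form in (3) has the same property.*

*Proof.* The inequality $\gamma<1$ implies $\kappa_{2k}<5/4$, so (a) follows from Theorem 1(i). For (b), apply Theorem 3 or Theorem 2 at order $5k$ with $\delta=1/50$. Then $L(X-X^\star)$ satisfies (2) at order $4k$, is stationary at $X^\star$, and has $\gamma<1/2$. ∎

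### 5.2 Low-rank tensor recovery

Now let the atoms be the unit rank-one tensors in $(\mathbb R^n)^{\otimes d}$, and let the measurements be $\langle a_r^{(1)}\otimes\cdots\otimes a_r^{(d)},X\rangle$ with independent standard Gaussian factors. Elements of $\Omega_k$ have Tucker rank at most $(k,\dots,k)$. So the next bound also applies when (2) is imposed on tensors of that Tucker rank.

**Corollary 2.** *Let $d\ge2$ and $2\le k\le n$. With probability at least $1-2\cdot3^d/m^2$, every loss satisfies*
$$\kappa_k(L)\ge\frac{(k-1)n^{d+1}}{25m^2}.$$

*Proof.* Let $S$ consist of the tensors supported on $k-1$ fibers of the first mode. Then $S\subset\Omega_{k-1}$ has dimension $D=(k-1)n$. By averaging, we can choose the fibers so that $\|\hat{\mathcal A}P_S\|^2\le mD/n^d$. Lemma 2(b) gives $\nu\le4\|\Gamma-I\|^2\le8m^2/n^d$.

With $x=m/\sqrt{Dn^d}$, Lemma 1 reads $1\le8x^2+2\sqrt\kappa\,x$. Since $\kappa\ge1$, this fails whenever $\sqrt\kappa\,x<1/5$. ∎

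### 5.3 Recovery with a nonsmooth loss

The lower bounds concern the hypotheses (2), and do not limit the iteration itself. The following observation adapts the use of norms as losses in [8, 9].

**Proposition 1.** *Let $|\cdot|$ be a norm on the range of $\mathcal A$ such that $\cos\theta\,\|X\|\le|\mathcal AX|\le\|X\|$ on $\Omega_{4k}$, where $0\le\theta<\pi/4$. Let $y=\mathcal A(X^\star)$ with $X^\star\in\Omega_k$. Run GradMP from $0$ on $|\mathcal AX-y|$, using any subgradient. Each iteration multiplies the error by at most $4\sin\theta$. For (1) with $m\ge Ckn$, such a norm with $4\sin\theta\le1/2$ exists with high probability.*

*Proof.* Let $\Delta=X^t-X^\star\ne0$, and let $G$ be the subgradient. Then $\langle G,\Delta\rangle\ge\cos\theta\,\|\Delta\|$, and $\langle G,W\rangle\le\|W\|$ on $\Omega_{4k}$. The selected subspace $S$ therefore satisfies $\|P_SG\|\ge\cos\theta$.

The projection of $G$ onto $S+\mathbb R\Delta$ has norm at most one, so it makes an angle at most $\theta$ with both $\Delta$ and $S$. Thus $\|\Delta-P_S\Delta\|\le\sin2\theta\,\|\Delta\|$. Comparing with $X^t-P_S\Delta$, the restricted minimizer has error at most $2\sin\theta\,\|\Delta\|$. Truncation at most doubles this.

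For the last claim, [2, Theorem 2.2] gives $\frac14\|X\|\le\|\mathcal AX\|_1/m\le2\|X\|$ on $\Omega_q$ with high probability when $m\ge Cqn$. Splitting $H\in\ker\mathcal A$ into consecutive singular blocks of rank $q$ then gives $\|H\|\le9\|H\|_*/\sqrt q$.

Take as unit ball the image under $\mathcal A$ of the convex hull of the unit matrices in $\Omega_{4k}$. For a unit $X\in\Omega_{4k}$, we have $\alpha=|\mathcal AX|\le1$, and $\mathcal AX=\mathcal AY$ for some $Y$ in $\alpha$ times this hull. Therefore
$$1-\alpha\le\|X-Y\|\le9\|X-Y\|_*/\sqrt q\le36\sqrt{k/q}.$$
Take $q$ to be a large multiple of $k$. (If $q\ge n$, then $m\ge n^2$ and the kernel is trivial almost surely.) ∎

## 6 Conclusion and discussions

For Gaussian rank-one measurements and fixed rank, the best choice of loss lowers the requirement of the GradMP theorem from order $n^2$ to order $n^{3/2}$, and no further. Among twice differentiable losses, the best order is $n^{5/3}$, and reaching it requires non-convexity.

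Three questions remain open. We do not know whether $C(k,\delta)$ in Theorem 3 can be taken of order $\sqrt k$, as Theorem 1 would allow. We have no matching construction for tensors of order $d\ge3$. Finally, we have not determined how the constructed losses amplify noise.

## 7 Appendix

For a unit matrix $Z$ with singular values $\sigma_i$, we have $\mathbb E e^{a^\top Zb/2}=\prod_i(1-\sigma_i^2/4)^{-1/2}\le2/\sqrt3$. By symmetry,
$$\mathbb E e^{|a^\top Zb|/2}\le3. \tag{7}$$

### 7.1 Proof of Lemma 2

We use the following case of [20, Theorem 3.3]. Let $m\le N$, and take $m$ independent centered vectors in $\mathbb R^N$ whose unit marginals have bounded $\psi_1$-norm. Suppose that, with probability at least $1-p$, all their squared norms divided by $N$ are within less than $\theta<1$ of $1$. Then their Gram matrix $\mathbf G$ satisfies
$$\|\mathbf G/N-I\|_{\rm op}\le C\sqrt{m/N}\,\log\big(e\sqrt{N/m}\big)+\theta$$
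with probability at least $1-Ce^{-c\sqrt m}-2p$.

By (7) and concentration of Gaussian norms, this applies to $a_rb_r^\top$ with $N=n^2$, $\theta=1/20$ and $m=\lfloor c_0n^2\rfloor$. A small $c_0$ gives the spectral claim in (a). The off-diagonal entries are $\langle a_r,a_l\rangle\langle b_r,b_l\rangle$, and with high probability all these factors are $O(\sqrt{n\log n})$.

For (b), rotation invariance shows that the variables $\Gamma_{rl}^2$, $r<l$, are pairwise independent. They have mean $n^{-d}$ and second moment at most $3^dn^{-2d}$. So $\|\Gamma-I\|^2$ has mean at most $m^2/n^d$ and variance at most $2\cdot3^dm^2/n^{2d}$. Apply Chebyshev's inequality. ∎

### 7.2 Proof of Lemma 3

Assume $\|Z\|=1$. Put $x_r=(\mathcal BX)_r$, $z_r=(\mathcal BZ)_r$ and $w_r=|x_r|+|z_r|$. By (7), $\mathbb Ee^{w_r/4}\le3$. Let $c_r=x_r\mathbf 1\{w_r>u\}$.

We have $\mathbb E\exp(w_r\mathbf 1\{w_r>u\}/8)\le1+3e^{-u/8}\le1+1/\ell$. Hence $\sum_rw_r\mathbf 1\{w_r>u\}\le8(t+1)$ with probability at least $1-e^{-t}$. This gives both bounds on $c$.

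The remaining terms $\zeta_r=x_rz_r\mathbf 1\{w_r\le u\}$ satisfy, for $p\ge2$,
$$\mathbb E|\zeta_r|^p\le u^{p-2}\,\mathbb Ew_r^{p+2}\le Cp!\,(Cu)^{p-2}.$$
By Bernstein's inequality, their average is within $C(\sqrt{t/\ell}+ut/\ell)=2C/u$ of its mean with probability at least $1-2e^{-t}$. That mean differs from $\langle Z,X\rangle$ by at most $\mathbb Ew_r^3/u\le C/u$. ∎

### 7.3 Proof of Lemma 4

Here $C$ depends only on $\varrho$, and we assume $n\ge R^4$.

**Reduction to a fixed dimension.** The first two derivatives of the three curves have rank at most $3\varrho$, since they are limits of finite differences. So there is an isometry $\Pi:\mathbb R^N\to\mathbb R^{2n}$, with $N$ depending only on $\varrho$, such that the $r$-th summand of $\partial_\lambda^iB$ equals $q(\xi_r)$, where $\xi_r=\Pi^\top(a_r,b_r)$. Both $\Pi$ and $q$ depend on the curve.

Replacing $\psi$ and $\varphi$ by the identity turns $q$ into a homogeneous quartic polynomial $p$ with coefficients at most $C$. For standard Gaussian $\xi$,
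$$\mathbb Ep(\xi)=\partial_\lambda^i\langle\Delta,U_1U_2^\top\rangle.$$

Write $x=\|\xi\|$. The argument of $\psi$ and its derivatives are $O(x^2)$. The arguments of $\varphi$ and their derivatives are $O(x)$. Also,
$$|\psi(y)|\le\min(|y|,\sqrt n),\quad|\psi'|\le1,\quad|\psi''|\le n^{-1/2},$$
$$\|\varphi(v)\|\le\min(\|v\|,R),\quad\|D\varphi\|_{\rm op}\le1,\quad\|D^2\varphi\|_{\rm op}\le C/R.$$
By the product rule, each term of $q$ is at most a constant times one of
$$R^2x^4/\sqrt n,\qquad\min(x^4,R^2x^2),\qquad\min(x^4,Rx^3),\qquad\min(x^4,\sqrt n\,x^2).$$
Consequently,
$$|q|\le Cx^4,\qquad|q|\le CR^2\big(\sqrt n\,x^2+x^4/\sqrt n\big). \tag{8}$$
Moreover, for each fixed $T$, we have $|q-p|\le C(T)(R^{-1}+n^{-1/2})$ when $x\le2T$.

**Heavy rows.** A $l\times2n$ standard Gaussian matrix has operator norm above $\sqrt l+\sqrt{2n}+t$ with probability at most $e^{-t^2/2}$. By a union bound, with high probability, for every $l$ and every set of $l$ of the rows $(a_r,b_r)$, the squared operator norm of that submatrix is at most $C(n+l\log(em/l))$.

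Let $x_1\ge x_2\ge\cdots$ be the ordered values of $\|\xi_r\|$. On this event, uniformly in $\Pi$,
$$x_1^2+\cdots+x_l^2\le C\big(n+l\log(em/l)\big). \tag{9}$$
By (9) and the second bound in (8), the first $\lceil\sqrt n\rceil$ rows contribute at most $CR^2n^{3/2}$ to $\sum_r|q(\xi_r)|$.

By (9) with $l=m$, at most $Cm/T^2$ rows have $x_l>T$. Also, $x_l^4\le C(n^2/l^2+\log^2(em/l))$. Summing over $\sqrt n<l\le Cm/T^2$ and using the first bound in (8), we get, for large $T$,
$$\frac1m\sum_{\|\xi_r\|>T}|q(\xi_r)|\le\frac{CR^2n^{3/2}}{m}+\frac{C\log^2T}{T^2}. \tag{10}$$

**Light rows.** Let $\omega:\mathbb R^N\to[0,1]$ be a Lipschitz function that equals $1$ for $\|\xi\|\le T$ and $0$ for $\|\xi\|\ge2T$. For each quartic monomial $\xi^\alpha$, the function $\omega\xi^\alpha$ is bounded and Lipschitz. By the operator norm bound with $l=m$, its empirical average is $C(T)$-Lipschitz in $\Pi$.

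The isometries have an $\varepsilon'$-net of cardinality $(C/\varepsilon')^{2nN}$, and $m/n\to\infty$. Hoeffding's inequality therefore shows that these averages converge in probability to their means, uniformly in $\Pi$. The same then holds for $\omega p$, uniformly over all curves.

Finally, decompose $q=\omega p+\omega(q-p)+(1-\omega)q$. This gives
$$\Big|\frac1m\sum_rq(\xi_r)-\mathbb Ep\Big|\le o(1)+C\,\mathbb E\|\xi\|^4\mathbf 1\{\|\xi\|>T\}+\frac{C(T)}{R}+\frac{CR^2}{C_1}+\frac{C\log^2T}{T^2}.$$
Choose $T$, then $R$, and then $C_1$ large enough that the right side is at most $\varepsilon$ for large $n$. ∎
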